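\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Stone}{\mathit{Stone}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\peb}{\mathrm{peb}}
\newcommand{\negp}{\overline p}
\newcommand{\negr}{\overline r}

\title[Guarded Stones in a Small Pool]{Guarded Stones in a Small Pool:\\
An Exponential Lower Bound for regWRTL with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buss and Ko{\l}odziejczyk gave short refutations of the Stone
principles in regWRTL, a form of pool resolution that models DPLL with
clause learning and without restarts. Their refutations also store few
lemmas. We show that guard literals make these two properties
incompatible. For every $0<\epsilon<1$ there are Stone
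principles~$\Gamma$, over graphs of constant in-degree and with one
random guard per induction clause, for which any regWRTL refutation
storing at most $|\Gamma|^{1-\epsilon}$ lemmas at a time has size
$2^{|\Gamma|^{\Omega(\epsilon)}}$. The lemmas may have any width. The
same formulas have resolution refutations of linear size and clause
space at most~$|\Gamma|^\epsilon$, and polynomial size regWRTL
refutations that store $O(|\Gamma|)$ lemmas.
\end{abstract}

\maketitle

\begin{flushright}
{\it There was one who was famed for the number of things\\
He forgot when he entered the ship.}\\
Lewis Carroll, {\sl The Hunting of the Snark}
\end{flushright}

\section{Introduction}\label{sec:intro}

A DPLL search with clause learning can simulate resolution if it is
allowed to restart freely~\cite{BKS}. Searches that do not restart are
modeled by pool resolution~\cite{VG} and by the systems regRTI, regRTL,
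regWRTI and regWRTL of~\cite{BHJ}. The last of these contains the other
three. A proof in any of these systems is a regular tree whose leaves
may reuse, as lemmas, clauses derived earlier. The systems let a lemma
be kept forever, whereas SAT solvers delete most of what they learn.

The first candidates for hard formulas were those that separate regular
from general resolution~\cite{AJPU,Urq}. They are of two kinds. In the
\emph{guarded} formulas, a clause~$A$ is replaced by $A\lor y$ and
$A\lor\overline y$ for an unrelated variable~$y$. In the \emph{Stone}
principles, the same variables are needed at every step of a long
induction. Bonet, Buss and Johannsen~\cite{BBJ} found short regRTI
refutations of the guarded formulas, and Buss and
Ko{\l}odziejczyk~\cite{BK} did so for the Stone principles. Guards are
treated in~\cite{BK} as the simpler obstacle, since resolution can
remove them at the very start of a proof.

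For a graph with $N$ vertices and $m$ stones, the regWRTL refutation
of~\cite{BK} has size $O(Nm^3)$. This is optimal, as each of the
$\Theta(Nm^3)$ induction clauses is needed for unsatisfiability. The
refutation also uses only $Nm$ lemmas, the same ones as the natural
resolution refutation. So on these formulas the lack of restarts costs
nothing in time or in memory.

We prove that this fails badly when the Stone principles are guarded.
Guards have almost no effect on the resolution refutation. But a regWRTL
refutation of our formulas must either store nearly as many lemmas as
there are initial clauses, or have exponential size. Below the memory
threshold it does no better, up to the constant in the exponent, than a
search that learns nothing.

As far as we know, this is the first exponential separation of regWRTL
from resolution under a common bound on the number of stored clauses.
The lower bounds of~\cite{BHJ,BJ} restrict the width of the lemmas, and
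they hold without the regularity condition. The time--memory trade-offs
for clause learning in~\cite{EJL} take their lower bounds from trade-offs
for general resolution, such as~\cite{BN,BBI}, so these hold with
restarts too. The separations in~\cite{LFV} concern particular branching
heuristics. Our results do not separate the systems when memory is
unbounded; see~\cite{BT} for that question.

We now define the formulas and the proof systems. A \emph{clause} is a
set of literals with no complementary pair. It \emph{mentions} the
variable~$x$ if it contains $x$ or~$\overline x$. We write $|\Gamma|$ for
the number of clauses in~$\Gamma$. The \emph{clause space} of a
resolution refutation is the largest number of clauses it has to keep at
one time.

\begin{defi}
Let $d\ge2$. A \emph{$d$-dag} is a dag on vertices $1,\ldots,N$ in which
edges lead from larger to smaller numbers, vertex~$1$ is the only sink,
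and all in-degrees are $0$ or~$d$. For a $d$-dag~$G$, the set
$\Stone(G,m)$ has variables $p_{i,j}$ (``stone~$j$ lies on vertex~$i$'')
and $r_j$ (``stone~$j$ is red, not blue''), where $1\le j\le m$. It
consists of:
\begin{itemize}
\item the \emph{placement clauses} $\bigvee_j p_{i,j}$, for all
vertices~$i$;
\item the \emph{source clauses} $\negp_{i,j}\lor r_j$, for all
sources~$i$ and all~$j$;
\item the \emph{sink clauses} $\negp_{1,j}\lor\negr_j$, for all~$j$;
\item the \emph{induction clauses}
\[
\bigvee_{h=1}^d(\negp_{i_h,j_h}\lor\negr_{j_h})\lor\negp_{i,j}\lor r_j
\]
at each vertex~$i$ with predecessors $i_1,\ldots,i_d$, for all
$j_1,\ldots,j_d$ and all $j\notin\{j_1,\ldots,j_d\}$.
\end{itemize}
\end{defi}

The case $d=2$ is the principle studied in~\cite{AJPU,BK}. There are
$(N+1)m$ variables and $\Theta(Nm^{d+1})$ clauses. Implicit constants may
depend on~$d$.

\begin{defi}
Let $\Gamma$ be a set of clauses and $\Delta\subseteq\Gamma$. A
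\emph{guard map} is a function~$g$ from $\Delta$ to the variables
of~$\Gamma$. The set $\Gamma^g$ results from replacing each $A\in\Delta$
by $A\lor g(A)$ and $A\lor\overline{g(A)}$. If $A$ already
mentions~$g(A)$, it is left unchanged. For $\Stone(G,m)^g$, we take
$\Delta$ to be the set of induction clauses.
\end{defi}

Guards come from~\cite{AJPU,Urq}. Guarded Stone principles with $d=2$
were used in~\cite{BCD} for a lower bound on regular resolution over
parities.

A \emph{search tree} is an ordered binary tree in which each internal
node queries a variable. The edges to its children carry the values $0$
and~$1$, in either order, and no variable is queried twice on a branch.
We write $\rho_u$ for the partial assignment on the path from the root to
the node~$u$. An assignment \emph{reaches}~$u$ if it extends~$\rho_u$.

\begin{defi}\label{def:ref}
A \emph{regWRTL refutation of~$\Gamma$ with $R$ restarts} is a sequence
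of $R+1$ search trees. Their nodes are ordered tree by tree, and in
postorder within each tree. Some nodes~$u$ carry a clause~$C_u$, which
must be falsified by~$\rho_u$. We require the following.
\begin{itemize}
\item[(a)] A clause at a leaf is either an \emph{initial clause}
from~$\Gamma$, or a \emph{lemma} copied from a designated earlier node,
called the \emph{origin} of the leaf.
\item[(b)] If a node that queries~$x$ carries a clause, then so do its
children. Its clause is the union of theirs with $x$ and $\overline x$
deleted. This rule is called \emph{w-resolution}.
\item[(c)] The root of the last tree carries the empty clause.
\end{itemize}
The \emph{size} is the number of nodes. The refutation has
\emph{memory}~$M$ if, wherever the order of the nodes is cut, at most $M$
nodes before the cut are origins of leaves after it.
\end{defi}

For $R=0$ this is the system regWRTL of~\cite{BHJ}, where the condition
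that $\rho_u$ falsify~$C_u$ is automatic \cite[Theorem~2.4]{BHJ}. The
system regWRTI requires in addition that each lemma be derived by
ordinary resolution inferences, each having a leaf as one premise. Nodes
without clauses represent work abandoned at a restart. Memory counts only
the stored lemmas; initial clauses and the recursion stack are free.

Two comments on the scope of the model are needed. First, the search is
depth-first, so a backjump that abandons an unrefuted assignment has to
be counted as a restart. Second, our lower bounds use rule~(b) only
through the following consequence.
\begin{itemize}
\item[($*$)] If $u$ queries~$x$ and a total assignment falsifies~$C_u$,
then it falsifies a clause $C_{u'}\subseteq C_u\cup\{x,\overline x\}$ at
a child~$u'$ of~$u$.
\end{itemize}
(Take the child whose edge agrees with the assignment.) The degenerate
inferences of pool resolution also satisfy~($*$). The lower bounds
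therefore cover pool refutations in which each $C_u$ is falsified
by~$\rho_u$, as it is in a DPLL search. We make no claim about degenerate
refutations without that property.

These are the main results.

\begin{thm}\label{thm:lower}
For each $d\ge6$ there are $c>0$ and, for infinitely many~$N$, a
$d$-dag~$G$ with $N$ vertices, such that the following holds with
probability $1-o(1)$ for a uniformly random guard map~$g$. If a regWRTL
refutation of $\Stone(G,N)^g$ has $R$ restarts and memory~$M$, and
\[
(R+1)(M+1)\le cN^{d-5},
\]
then its size is at least $2^{cN/(R+1)}$.
\end{thm}

\begin{thm}\label{thm:upper}
Fix $d\ge2$. Let $G$ be a $d$-dag with $N$ vertices, let $g$ be any guard
map, and let $\Gamma=\Stone(G,N)^g$, so that $|\Gamma|=\Theta(N^{d+2})$.
\begin{itemize}
\item[(a)] $\Gamma$ has a resolution refutation of size $O(|\Gamma|)$ and
clause space $O(N^2)$. It has a regWRTL refutation of size $O(|\Gamma|)$
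with memory~$N^2$ and at most $N^2$ restarts.
\item[(b)] $\Gamma$ has a regWRTI refutation without restarts, of size
$O(|\Gamma|^3)$ and memory $O(|\Gamma|)$.
\item[(c)] For the unguarded set $\Stone(G,N)$, part~(b) holds with
memory $O(N^2)$.
\end{itemize}
\end{thm}

Taking $d=\lceil7/\epsilon\rceil$ gives the separation.

\begin{cor}
For each $0<\epsilon<1$ there are arbitrarily large sets~$\Gamma$ with
resolution refutations of size $O(|\Gamma|)$ and clause space at most
$|\Gamma|^\epsilon$, for which every regWRTL refutation without restarts
and with memory $|\Gamma|^{1-\epsilon}$ has size at least
$2^{|\Gamma|^{\epsilon/10}}$.
\end{cor}

Theorem~\ref{thm:lower} also shows that, with memory $N^{d-6}$,
polynomial size requires $\Omega(N/\log N)$ restarts. If several guards
per clause are allowed, the original in-degree~$2$ suffices.

\begin{thm}\label{thm:two}
There is a $c>0$ such that, for infinitely many~$N$ and all
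$1\le t\le N$, there is a set~$\Gamma$ of $2^tN^{\Theta(1)}$ clauses with
the following properties. It arises from the Stone principle of an
$N$-vertex $2$-dag by splitting each induction clause into clauses with
at most $t$ extra literals. It has a resolution refutation of size
$O(|\Gamma|)$ and clause space $O(N^3)$. Every regWRTL refutation of it
without restarts, whose memory~$M$ satisfies $M+1\le c|\Gamma|/N^{16}$,
has size at least~$2^{cN}$.
\end{thm}

For $t=\lceil\sqrt N\rceil$, say, resolution needs only polylogarithmic
space. Yet polynomial size regWRTL refutations need memory within a
polylogarithmic factor of~$|\Gamma|$.

The idea of the lower bound is as follows. Suppose the search explores
$y=0$ and then turns to $y=1$. A lemma carried from the first subtree to
the second cannot mention~$y$. Nor can $y$ be resolved on inside the
first subtree. So the work done there on that lemma used no initial
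clause guarded by~$y$. The clauses guarded by~$y$ are a random sample of
all the clauses, and a few lemmas that say nothing new about the sample
can say little that is new about the rest. Hence the tree has to locate a
false clause almost without help from its lemmas.

Section~\ref{sec:guards} makes this precise for arbitrary sets of
clauses. Sections \ref{sec:lower}, \ref{sec:upper} and~\ref{sec:two}
prove Theorems \ref{thm:lower}, \ref{thm:upper} and~\ref{thm:two}.

\section{Guards and critical clauses}\label{sec:guards}

In this section $\Gamma$ is any set of clauses in $n$ variables, and
$\Delta\subseteq\Gamma$.

\begin{defi}
A total assignment is \emph{critical} for $A\in\Gamma$ if $A$ is the only
clause of~$\Gamma$ that it falsifies. For a partial assignment~$\rho$,
let $\Crit(\rho)$ be the set of $A\in\Delta$ that have a critical
assignment extending~$\rho$.
\end{defi}

For every $\rho$ and every $A\in\Crit(\rho)$, fix one such assignment
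$\alpha_{\rho,A}$. For sets of clauses $I$ and~$O$, put
\[
E(\rho,I,O)=\{A\in\Crit(\rho):
\alpha_{\rho,A}\text{ satisfies $I$ but not $O$}\}.
\]
None of these objects depends on a guard map.

\begin{defi}
A guard map~$g$ is \emph{hitting} if the following holds for all
$M\ge0$, all~$\rho$, and all sets $I,O$ of at most $M+1$ clauses each. If
$|E(\rho,I,O)|\ge3n^2(M+2)$, then every variable is the guard of some
member of $E(\rho,I,O)$.
\end{defi}

The next proof is the union bound known in learning theory as Occam's
razor~\cite{BEHW}.

\begin{lem}\label{lm:hitting}
A uniformly random guard map is hitting with probability at least
$1-5(0.64)^n$.
\end{lem}

\begin{proof}
Fix~$M$. There are $3^n$ partial assignments and $3^n$ clauses. So the
number of choices of $\rho$, $I$, $O$ and a variable~$y$ is at most
\[
n\,3^n(3^n+1)^{2(M+1)}\le16^{n(M+2)}.
\]
If $|E(\rho,I,O)|\ge3n^2(M+2)$, the probability that no member of this
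set has guard~$y$ is at most $(1-1/n)^{3n^2(M+2)}\le e^{-3n(M+2)}$. Since
$16/e^3<0.8$, the total probability of failure is at most
$\sum_{M\ge0}(0.8)^{n(M+2)}\le5(0.64)^n$.
\end{proof}

\begin{thm}\label{thm:list}
Let $g$ be hitting, and consider a regWRTL refutation of~$\Gamma^g$ with
$R$ restarts and memory~$M$. If $\rho$ reaches a leaf in each of its
trees, then
\[
|\Crit(\rho)|\le3(R+1)(M+2)n^3.
\]
\end{thm}

\begin{proof}
The assignment~$\rho$ selects one branch in each tree. Deleting these
$R+1$ branches leaves at most $(R+1)n$ subtrees, which we call \emph{side
trees}. For a side tree~$W$, let $y_W$ be the variable queried at the
parent of its root. This variable is not queried in~$W$, and $\rho_u$
disagrees with~$\rho$ on it for every $u\in W$.

Call a node \emph{visible} if it carries a clause and one of the
following holds: it lies on a selected branch; it is the root of a side
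tree; or it lies in a side tree and is the origin of a leaf outside that
side tree. Let $O_W$ be the set of clauses at the visible nodes of~$W$.
Let $I_W$ be the set of lemmas at leaves of~$W$ whose origins lie
outside~$W$. The nodes of~$W$ form an interval in the order. Hence these
origins are visible and precede all of~$W$. Cutting just before and just
after~$W$ shows that $|I_W|\le M$ and $|O_W|\le M+1$. Write $E_W$ for
$E(\rho,I_W,O_W)$.

We claim that no member of~$E_W$ has guard~$y_W$. Let $A\in E_W$ and
$\alpha=\alpha_{\rho,A}$. Then $\alpha$ falsifies $C_u$ for some
$u\in W$. So does~$\rho_u$, and the two disagree on~$y_W$. Therefore
$C_u$ does not mention~$y_W$. Starting at~$u$, move from an internal node
to the child given by~($*$), and from a lemma to its origin. Every clause
met is falsified by~$\alpha$. Since $\alpha$ satisfies~$I_W$, we never
leave~$W$. Since $y_W$ is not queried in~$W$, no clause met
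mentions~$y_W$. Each move goes to an earlier node, so we end at an
initial clause of~$\Gamma^g$. As $\alpha$ is critical for~$A$, this
clause arises from~$A$, and hence mentions~$g(A)$. Thus $g(A)\ne y_W$,
which proves the claim. Because $g$ is hitting, it follows that
\begin{equation}\label{eq:EW}
|E_W|\le3n^2(M+2)-1.
\end{equation}

Now take any $A\in\Crit(\rho)$. Let $u$ be the first visible node whose
clause is falsified by~$\alpha_{\rho,A}$. There is such a node, since the
last root carries the empty clause.

If $u$ lies in a side tree~$W$, then $\alpha_{\rho,A}$ satisfies~$I_W$ by
the choice of~$u$. Hence $A\in E_W$.

Otherwise $u$ lies on a selected branch. It is not internal, because the
child given by~($*$) would be visible and earlier. It is not a lemma,
because its origin would be visible and earlier. So $u$ is one of the
$R+1$ selected leaves and carries an initial clause. That clause contains
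some $A'\in\Gamma$, and criticality forces $A=A'$. Thus this case
accounts for at most $R+1$ clauses~$A$.

Adding $R+1$ to the sum of~(\ref{eq:EW}) over all side trees gives the
bound.
\end{proof}

\section{The lower bound}\label{sec:lower}

By Theorem~\ref{thm:list}, it remains to show that small search trees for
the Stone principle leave many clauses critical. Lemmas and guards play
no part in this.

\subsection*{The graphs}
In the black pebble game, a pebble may be put on a vertex whose
predecessors all carry pebbles, and may be removed at any time. For
$v\notin Z$, let $\peb(v,Z)$ be the number of pebbles needed to
pebble~$v$ in the graph $G-Z$. The \emph{pebbling number} of a $d$-dag is
$\peb(1,\emptyset)$.

\begin{lem}\label{lm:graphs}
For each $d\ge2$ and infinitely many~$N$, there is an $N$-vertex $d$-dag
with out-degree at most~$2$ and pebbling number $\Omega(N/\log N)$.
\end{lem}

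\begin{proof}
Paul, Tarjan and Celoni~\cite{PTC} construct, for infinitely many~$N_0$,
a dag with $N_0$ vertices and in-degree at most~$2$ in which some vertex
needs $\Omega(N_0/\log N_0)$ pebbles. Keep only that vertex and its
ancestors. Replace each vertex~$v$ with $q\ge1$ outgoing edges by a path
$v_1\to\cdots\to v_q$. The edges into~$v$ now enter~$v_1$, and the $h$-th
outgoing edge leaves from~$v_h$. A pebbling of the new graph gives a
pebbling of the old one, in which $v$ has a pebble whenever some $v_h$
does. Finally, give each non-source vertex new sources as predecessors
until it has~$d$. Neither step lowers the pebbling number, and the result
has $O(N_0)$ vertices.
\end{proof}

For the next two lemmas, let $G$ be a $d$-dag with $N$ vertices,
out-degree at most~$2$ and pebbling number $P>d$. Put
$T=\lceil(P-d)/4\rceil$. The first lemma adapts a strategy of Ben-Sasson,
Impagliazzo and Wigderson~\cite{BIW}.

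\begin{lem}\label{lm:color}
There is a deterministic rule for coloring distinct vertices red or blue,
as they are presented one at a time, with the following property. If
fewer than~$T$ vertices have been presented, then there is a path~$Q$
from a non-source vertex~$w$ to the sink such that
\begin{itemize}
\item[(i)] a presented vertex is blue exactly if it lies on~$Q$, and
\item[(ii)] neither $w$ nor any predecessor of~$w$ has been presented.
\end{itemize}
\end{lem}

\begin{proof}
Let $Z$ be the set of red vertices. We maintain a path~$Q$ from some
vertex~$v$ to the sink that satisfies~(i), and such that
$\peb(v,Z)\ge P-a$ after $a$ vertices have been presented. Initially
$v=1$.

Let $u$ be presented. If $u$ lies on~$Q$, color it blue. If it does not,
and $\peb(v,Z\cup\{u\})\ge\peb(v,Z)-1$, color it red. In the remaining
case, deleting~$u$ changes the cost of pebbling~$v$, so there is a path
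from $u$ to~$v$ in $G-Z$. Pebbling $u$ first and leaving its pebble in
place shows that
\[
\peb(v,Z)\le\max\{\peb(u,Z),\ \peb(v,Z\cup\{u\})+1\}.
\]
The second term is less than $\peb(v,Z)$, so $\peb(u,Z)\ge\peb(v,Z)$.
Color $u$ blue, prolong $Q$ back to~$u$ within $G-Z$, and let $u$ be the
new~$v$. In each case the invariant is preserved.

Suppose that $a<T$ vertices have been presented, so $4a<P-d$. Let $U$ be
the set of non-source vertices of~$G$ with a path, possibly of length
zero, to~$v$ in $G-Z$. We can pebble $U$ in topological order, using at
most $d$ further pebbles for sources. Thus $|U|+d\ge\peb(v,Z)\ge P-a$,
and so $|U|>3a$. At most $3a$ vertices have been presented or have a
presented predecessor. Hence some $w\in U$ satisfies~(ii). Prolong $Q$
back to~$w$ within $G-Z$.
\end{proof}

\subsection*{The adversary}

\begin{lem}\label{lm:adversary}
Let $m\ge\max\{N,16\}$ and let $k$ be an integer with $1\le k\le m/8$.
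Consider $R+1$ search trees over the variables of $\Stone(G,m)$, with at
most $S$ nodes each. If $S^{R+1}<\min\{k^T,2^k\}$, then some $\rho$
reaches a leaf in each tree and has $|\Crit(\rho)|\ge k^{d+1}$.
\end{lem}

\begin{proof}
Choose a number $\kappa_i\in\{1,\ldots,k\}$ for each vertex and a
color~$\chi_j$ for each stone, uniformly and independently. We walk from
the root to a leaf in each tree in turn. At the start, all stones are
uncolored and all vertices are unoccupied. A variable that was queried
before receives its earlier answer. New queries are answered as follows.
\begin{itemize}
\item \emph{Query $r_j$.} If stone~$j$ is uncolored, give it the
color~$\chi_j$; call this a \emph{toss}. Answer according to the color
of~$j$.
\item \emph{Query $p_{i,j}$, with $i$ occupied or $j$ colored.}
Answer~$0$.
\item \emph{Any other query $p_{i,j}$.} Call this query \emph{fresh}
at~$i$. The first $\kappa_i-1$ fresh queries at~$i$ are answered~$0$, and
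their stones are \emph{rejected at~$i$}. The next one is answered~$1$.
Then $i$ becomes occupied by~$j$. It is presented to the rule of
Lemma~\ref{lm:color}, and $j$ receives the color that the rule gives
to~$i$.
\end{itemize}
The walk is \emph{aborted} as soon as $T$ vertices are occupied or $k$
tosses have been made.

The state of the walk is determined by the answers given so far. The
answer sequence of an aborted walk therefore determines $T$ of the
numbers~$\kappa_i$ or $k$ of the colors~$\chi_j$. So it occurs with
probability at most $\max\{k^{-T},2^{-k}\}$. No aborted sequence is a
proper prefix of another. If we continue each of them consistently
through the remaining trees, they thus lead to distinct tuples of leaves.
Hence there are at most $S^{R+1}$ aborted sequences, and the probability
of aborting is less than~$1$.

Fix a walk that is not aborted, and let $\rho$ consist of its answers.
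Let $Q$ and~$w$ be given by Lemma~\ref{lm:color}. At most
$(T-1)+(k-1)<3m/8$ stones were colored during the walk. Divide the others
as evenly as possible into red and blue ones. Each of these two classes
has at least $5m/16-1\ge2k$ members. Call a stone in these classes
\emph{available} at an unoccupied vertex~$i$ if it was not rejected
at~$i$. At least $k$ stones of each color are available at~$i$. For an
available stone~$j$ the variable $p_{i,j}$ was never queried, since the
query would have been fresh.

Put one available stone on each unoccupied vertex, blue if the vertex
lies on~$Q$ and red otherwise. Set all remaining variables $p_{i,j}$
to~$0$. This defines a total assignment extending~$\rho$. Every vertex
has exactly one stone, and by~(i) the stone is blue exactly on~$Q$. The
path~$Q$ contains the sink and no source, and $w$ is its only vertex with
no predecessor on~$Q$. So exactly one clause is false, namely the
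induction clause at~$w$ for the stones on~$w$ and its predecessors.
By~(ii), these $d+1$ vertices were unoccupied. Each has at least $k$
choices of stone, and different choices give different clauses.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
Take $G$ from Lemma~\ref{lm:graphs}, with $N$ large, and put $m=N$ and
$k=\lfloor N/8\rfloor$. There are $n=N^2+N$ variables. By
Lemma~\ref{lm:hitting}, $g$ is hitting with probability $1-o(1)$; assume
that it is. If $c$ is small enough, the hypothesis
$(R+1)(M+1)\le cN^{d-5}$ implies
\[
3(R+1)(M+2)n^3<k^{d+1}.
\]
By Theorem~\ref{thm:list}, the conclusion of Lemma~\ref{lm:adversary}
fails for the trees of the refutation. Since $T=\Omega(N/\log N)$, the
size~$S$ of the refutation satisfies
\[
S^{R+1}\ge\min\{k^T,2^k\}=2^{\Omega(N)}.
\]
Decreasing $c$ if necessary gives the theorem. \qed

\medskip

For $R=0$ the exponent is optimal up to a constant. By results of Dymond
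and Tompa~\cite{DT} and Chan~\cite{Chan}, $O(N/\log N)$ adaptive queries
to the vertex colors of a $d$-dag suffice to find a blue source, a red
sink, or a blue vertex whose predecessors are all red. Each such query
can be answered by a search tree with $2N+1$ leaves. So $\Stone(G,N)^g$
has a tree-like refutation, with no lemmas, of size
$(2N+1)^{O(N/\log N)}=2^{O(N)}$.

\section{The short refutations}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. We work with any number
$m\ge N$ of stones, and may assume that $N$ is large. As in~\cite{BK},
the clauses to be learned are $L_{i,j}=\negp_{i,j}\lor r_j$. For a
source~$i$ they are initial clauses.

A query to a variable that already has a value is always skipped. To
\emph{inspect} a vertex~$i$ is to query $p_{i,1},p_{i,2},\ldots$ until
some $p_{i,j}$ is true, and then to query~$r_j$. If no $p_{i,j}$ is true,
the branch ends with the placement clause.

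\subsection*{The refutation with restarts}
For a non-source vertex~$i$, define a search tree $D_{i,j}$ that starts
from the assignment $p_{i,j}=1$, $r_j=0$. It inspects the predecessors
of~$i$. If one of them, say~$i'$, has a blue stone~$j'$, then $L_{i',j'}$
is false and the branch ends. Otherwise an induction clause~$A$ is false.
After a query to~$g(A)$, so is an initial clause.

The tree $D_{i,j}$ has $O(m^d)$ nodes and height $O(m)$. By w-resolution
it derives a subclause of~$L_{i,j}$, and a subclause can serve wherever
$L_{i,j}$ is needed. We can also make it an ordinary resolution
derivation of a subclause, with no increase in size or height. Whenever a
premise does not mention the queried variable, keep that premise and
discard the inference.

Run through the non-source vertices~$i$ in decreasing order, and through
all~$j$. Each time, set $p_{i,j}=1$ and $r_j=0$, perform~$D_{i,j}$, store
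the resulting clause, and restart. A last tree inspects vertex~$1$. Each
of its branches falsifies the placement clause, a sink clause, or
some~$L_{1,j}$. The size is $O(Nm^{d+1})$, and the memory and the number
of restarts are at most~$Nm$. The corresponding resolution refutation
needs $O(m)$ further clauses of working space. This proves part~(a).

\subsection*{The refutation without restarts}
We use spare variables as a counter, following the variable extension
method of \cite[Section~7]{BHJ}; see also~\cite{BS}. Here the counter is
made of variables already in the formula.

\begin{lem}\label{lm:counter}
Suppose there are $n$ variables and $\rho$ falsifies an initial
clause~$F$. Let $Y$ be a set of $s$ variables unassigned by~$\rho$. Let
$\pi$ be a resolution derivation with at most $2^s$ inferences, whose
hypotheses are initial clauses or clauses already learned. Suppose that
no clause of~$\pi$ mentions a variable in~$Y$ or contains a literal true
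under~$\rho$. Then a node with assignment~$\rho$ can be given a regWRTI
subtree of size $O(2^sn)$ in which the clauses of~$\pi$ are learned in
order.
\end{lem}

\begin{proof}
Query all of~$Y$. At the $a$-th of the $2^s$ outcomes, consider the
$a$-th inference of~$\pi$, with conclusion~$C$ and resolution
variable~$x$. Query the unassigned variables of~$C$, continuing along the
answers that falsify~$C$, and label the other children with~$F$. The
variable~$x$ is still unassigned: it is not in~$Y$, it is not mentioned
by~$C$, and $\rho$ makes neither $x$ nor $\overline x$ true. Query~$x$
and label the children with the two premises. This derives~$C$ by one
ordinary inference from two leaves, so $C$ may be used as a lemma. Label
any unused outcomes with~$F$, and complete the subtree by w-resolution.
\end{proof}

Choose $s$ so that $2^s$ is $\Theta(Nm^{d+1})$ and exceeds both the
number of induction clauses and the total size of the trees~$D_{i,j}$.
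Since $s=O(\log m)$, there are disjoint sets
$Y_1,Y_2\subseteq\{p_{1,1},\ldots,p_{1,m}\}$ of size~$s$. Put
$X=Y_2\cup\{p_{3,1},\ldots,p_{3,m}\}$. The refutation has three levels.

First, query $p_{2,1},p_{2,2},\ldots$ until one is true, always exploring
the value~$0$ first. The leftmost outcome falsifies the placement clause
of vertex~$2$. There, apply Lemma~\ref{lm:counter} with~$Y_1$ to learn
each induction clause~$A$ at a vertex $i\ge4$ for which $g(A)\in X$. Such
a clause is the resolvent of its two guarded versions. These mention no
variable of~$Y_1$ and no $p_{2,j}$, so the lemma applies.

Second, at each of the other $m$ outcomes~$\tau$, query
$p_{3,1},p_{3,2},\ldots$ in the same way. The leftmost outcome falsifies
the placement clause of vertex~$3$. There, apply Lemma~\ref{lm:counter}
with~$Y_2$ to the following derivation. For the non-source vertices
$i\ge4$ in decreasing order, and for all~$j$, take $D_{i,j}$ with $\tau$
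added to its starting assignment. If $g(A)\in X$, use the learned
clause~$A$ and omit the query to its guard. Convert the tree to ordinary
resolution. It derives a clause $L^\tau_{i,j}$ that is falsified by
$\tau$ together with $p_{i,j}=1$, $r_j=0$. This clause takes the place
of~$L_{i,j}$ in the later trees. No clause of the derivation mentions a
variable in~$X$ or contains a literal true under~$\tau$, as the lemma
requires.

Third, at each remaining outcome, inspect the vertices $1,2,3$ and their
predecessors. If the stone found on vertex~$1$ is red, a sink clause is
false. Otherwise let $i$ be the largest inspected vertex whose stone~$j$
is blue. If $i$ is a source, a source clause is false. If $i\ge4$ is not
a source, then $L^\tau_{i,j}$ is false. In the remaining case all
predecessors of~$i$ were inspected and have red stones. Then an induction
clause is false, and a query to its guard ends the branch.

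The first two levels have size $O(m\cdot2^s\cdot Nm)$. The third has size
$O(m^2\cdot m^{3d+3})$. For $m=N$ the total is $O(|\Gamma|^3)$. At any
time we store the induction clauses learned at the first level, at most
$Nm$ clauses $L^\tau_{i,j}$ for the current~$\tau$, and $O(m)$
intermediate clauses of one tree. This proves part~(b). Without guards no
induction clause has to be learned, which proves part~(c). \qed

\section{In-degree two}\label{sec:two}

We finish with the proof of Theorem~\ref{thm:two}. Take a large
$2$-dag~$G$ from Lemma~\ref{lm:graphs}. Let $m=8Nt$, and divide the
stones into $8N$ blocks of size~$t$. Consider an induction clause~$A$
with positive literal~$r_j$, and the color variables of the block of~$j$
that $A$ does not mention. Replace $A$ by all clauses obtained by adding
one literal for each of these variables. Let $\Delta$ be the set of
clauses so obtained. Guard them with a hitting map, which exists by
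Lemma~\ref{lm:hitting}, and let $\Gamma$ be the resulting formula. It has
$n=O(N^3)$ variables, and
\[
|\Gamma|=\Theta(Nm^32^t)=O(N^72^t).
\]

For the upper bound, let $D_{i,j}$ query the colors in the block of~$j$
just before it queries a guard. The resolution refutation of
Section~\ref{sec:upper} then has size $O(Nm^32^t)$ and clause space
$O(Nm)=O(N^3)$.

For the lower bound, suppose that a refutation without restarts has
memory~$M$ and size less than $\min\{N^T,2^N\}$, where $T$ is as in
Section~\ref{sec:lower}. The proof of Lemma~\ref{lm:adversary}, with
$k=N$, gives a walk that is not aborted, together with $\rho$, $Q$
and~$w$. Fewer than $2N$ stones were colored, and fewer than $N$ were
rejected at~$w$. So some block~$B$ contains no stone of either kind.

Put a stone $j\in B$ on~$w$ and color it blue. At least $5N$ uncolored
stones lie outside~$B$. Divide them evenly into red and blue ones, and
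use them for the other unoccupied vertices as before. This is possible
because each vertex rejected fewer than $N$ stones. The remaining $t-1$
stones of~$B$ may be colored freely. Each of the $2^{t-1}$ colorings
gives an extension of~$\rho$ that is critical for a different member
of~$\Delta$. By Theorem~\ref{thm:list},
\[
2^{t-1}\le3(M+2)n^3.
\]
Therefore $M+1=\Omega(2^t/N^9)=\Omega(|\Gamma|/N^{16})$. Since
$\min\{N^T,2^N\}=2^{\Omega(N)}$, the theorem follows. \qed

\medskip

Our guard maps are random, and we do not know an explicit construction of
hitting maps. We also do not know whether some formulas with short,
small-space resolution refutations remain exponentially hard for regWRTL
with memory larger than the formula itself. By
Theorem~\ref{thm:upper}(b), the sets $\Stone(G,N)^g$ do not.

\begin{thebibliography}{99}

\bibitem{AJPU}
M.~Alekhnovich, J.~Johannsen, T.~Pitassi and A.~Urquhart.
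An exponential separation between regular and general resolution.
\emph{Theory of Computing} 3 (2007), 81--102.

\bibitem{BBI}
P.~Beame, C.~Beck and R.~Impagliazzo.
Time-space trade-offs in resolution: superpolynomial lower bounds for
superlinear space. \emph{SIAM J. Comput.} 45 (2016).

\bibitem{BKS}
P.~Beame, H.~Kautz and A.~Sabharwal.
Towards understanding and harnessing the potential of clause learning.
\emph{J. Artif. Intell. Res.} 22 (2004).

\bibitem{BS}
P.~Beame and A.~Sabharwal.
Non-restarting SAT solvers with simple preprocessing can efficiently
simulate resolution. In \emph{Proc. AAAI}, 2014.

\bibitem{BIW}
E.~Ben-Sasson, R.~Impagliazzo and A.~Wigderson.
Near optimal separation of tree-like and general resolution.
\emph{Combinatorica} 24 (2004).

\bibitem{BJ}
E.~Ben-Sasson and J.~Johannsen.
Lower bounds for width-restricted clause learning on small width
formulas. In \emph{Proc. SAT}, 2010.

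\bibitem{BN}
E.~Ben-Sasson and J.~Nordstr\"om.
Understanding space in proof complexity: separations and trade-offs via
substitutions. In \emph{Proc. ICS}, 2011.

\bibitem{BCD}
S.~K. Bhattacharya, A.~Chattopadhyay and P.~Dvo\v{r}\'ak.
Exponential separation between powers of regular and general resolution
over parities. In \emph{Proc. CCC}, 2024.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth.
Occam's razor. \emph{Inform. Process. Lett.} 24 (1987).

\bibitem{BBJ}
M.~L. Bonet, S.~Buss and J.~Johannsen.
Improved separations of regular resolution from clause learning proof
systems. \emph{J. Artif. Intell. Res.} 49 (2014).

\bibitem{BHJ}
S.~R. Buss, J.~Hoffmann and J.~Johannsen.
Resolution trees with lemmas: resolution refinements that characterize
DLL algorithms with clause learning.
\emph{Log. Methods Comput. Sci.} 4(4:13), 2008.

\bibitem{BK}
S.~R. Buss and L.~A. Ko{\l}odziejczyk.
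Small stone in pool. \emph{Log. Methods Comput. Sci.} 10(2:16), 2014.

\bibitem{BT}
S.~Buss and N.~Thapen.
A simple supercritical tradeoff between size and height in resolution.
ECCC Report TR24-001, 2024.

\bibitem{Chan}
S.~M. Chan. Just a pebble game. In \emph{Proc. CCC}, 2013.

\bibitem{DT}
P.~W. Dymond and M.~Tompa.
Speedups of deterministic machines by synchronous parallel machines.
\emph{J. Comput. System Sci.} 30 (1985).

\bibitem{EJL}
J.~Elffers, J.~Johannsen, M.~Lauria, T.~Magnard, J.~Nordstr\"om and
M.~Vinyals.
Trade-offs between time and memory in a tighter model of CDCL SAT
solvers. In \emph{Proc. SAT}, 2016, 160--176.

\bibitem{LFV}
C.~Li, N.~Fleming, M.~Vinyals, T.~Pitassi and V.~Ganesh.
Towards a complexity-theoretic understanding of restarts in SAT solvers.
In \emph{Proc. SAT}, 2020.

\bibitem{PTC}
W.~J. Paul, R.~E. Tarjan and J.~R. Celoni.
Space bounds for a game on graphs. \emph{Math. Systems Theory} 10 (1977).

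\bibitem{Urq}
A.~Urquhart.
A near-optimal separation of regular and general resolution.
\emph{SIAM J. Comput.} 40 (2011), 107--121.

\bibitem{VG}
A.~Van Gelder.
Pool resolution and its relation to regular resolution and DPLL with
clause learning. In \emph{Proc. LPAR}, 2005.

\end{thebibliography}

\end{document}
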